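\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\Err}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sin}{\Sigma_{\rm in}}
\newcommand{\Sout}{\Sigma_{\rm out}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
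\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{Optimal Conversion of Unpaired Samples into Samples of Entropic Transport Plans and Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic methods for entropic optimal transport see the marginals through samples, and many applications need independent samples of the optimal plan in return. We determine the exact rate of this exchange for bounded costs and a fixed regularization parameter. From $N$ unpaired samples of each marginal, a polynomial-time algorithm selects and matches $k$ pairs whose joint law is asymptotically indistinguishable, in total variation, from that of $k$ independent draws of the population plan. It succeeds up to the ratio $k/N=1-\rho$, where $\rho$ is the maximal correlation of the plan, and no algorithm succeeds at a larger ratio. For the plans of an entropic Wasserstein barycenter, the critical ratio is the normalized strong-convexity modulus of the semi-dual at its optimum. We also find the critical ratio for sampling the barycenter itself, and the exact local minimax error above each critical ratio. The upper bounds are uniform in the support size and cover continuous marginals in any dimension.
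\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
Optimal transport (OT) is often used to generate data. Training a Schr\"odinger bridge by regression calls for independent pairs from the entropic transport plan, although the available observations of the two marginals are unpaired \citep{tong,fuchs}. The same need arises for a Wasserstein barycenter \citep{agueh}, where neither the barycenter nor the plans leading to it are observed.

Our starting point is the stochastic variance-reduced method of \citet{xie} for entropic barycenters at a fixed regularization parameter $\eta$. Each of its inner steps samples one point of one input distribution, and its primal output is random. That paper stresses the difference between a guarantee on the mean of the output and a guarantee on the output itself. It notes that arguments for the latter run into the strong-convexity modulus of the semi-dual, which can be exponentially small in $1/\eta$, and it asks for a pathwise theory that avoids this modulus. We study a particularly strong guarantee of this kind: the whole output must be distributed like an independent sample from the true optimal plans. We ask how many input samples each output costs. The answer is exactly the reciprocal of that modulus, suitably normalized.

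Known estimation results do not give a finite cost per output. With $N$ samples, the density of the plan can be estimated with $L^2$ error of order $N^{-1/2}$ \citep{rigollet}. For $k$ draws from the estimate, this bounds the total variation error by $\OO(\sqrt{k/N})$, which vanishes only if $N/k\to\infty$. Matching two independent batches also fails, whichever matching is used. The two empirical marginals of a paired sample have correlated fluctuations, and a matching does not change them.

We introduce \textbf{Gaussian-tilted selection}, or GTS, which creates the missing correlation by choosing which observations to discard. It gives the following results for arbitrary marginals and bounded measurable costs.
\begin{itemize}
\item Let $\rho$ be the maximal correlation of a two-marginal plan. Producing $k$ pairs with vanishing error takes $k/(1-\rho)$ samples of each marginal, to first order. The output is a partial matching of the observations (Corollary~\ref{ot:cor}).
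\item Let $\sigma$ be the normalized curvature of the barycenter semi-dual at its optimum. Producing $k$ pairs from the optimal plans takes $k/\sigma$ input samples in total. The cost of sampling only the barycenter is also explicit, and it can be less than one input per output (Corollary~\ref{bc:cor}).
\item With fewer samples, the optimal limiting error is the total variation distance between two explicit finite-dimensional normal laws. One polynomial-time algorithm attains it, up to any prescribed tolerance, on all instances at once (Theorems~\ref{ot:main} and~\ref{bc:main}).
\end{itemize}
The sample size at which the upper bounds take effect does not depend on the supports. They therefore apply when the marginals cannot be learned and every observation is distinct.

The analysis shows that the data, the selection rule and the unordered target all have likelihood ratios that behave like Gaussian densities. Each is described by one covariance operator, and selection acts linearly on these operators. The tilt is a quadratic form in centered selection indicators, so the discarded points act as control variates for the retained ones. For this reason any consistent estimate of the plan is accurate enough to define the tilt.

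\subsection{Related Work}
Entropic plans and barycenters are usually computed by Sinkhorn's algorithm and iterative Bregman projections \citep{cuturi,benamou}. Stochastic semi-dual methods appear in \citet{genevay} and \citet{xie}. Estimation rates are proved by \citet{mena} and \citet{rigollet}; our Lemma~\ref{stability} adapts the strong-convexity argument of the latter. Minibatch plans are studied by \citet{fatras}. These works control objective values, densities or averaged plans. Our target is the joint law of a number of outputs proportional to the sample size.

The closest work concerns unordered paired samples. \citet{harchaoui} match two samples by a Gibbs permutation, interpret it as a conditional law under the true plan, and prove contiguity and chaos expansions. The likelihood ratio of an unordered paired sample is central to the broken sample problem \citep{bai,jiao}, where its second moment and the connection with Gaussian covariance testing are known; see \citet{mccullagh} for a related approximation of permanents. Proposition~\ref{ot:type} is a uniform version of these facts. That literature tests for the hidden correlation or measures its effect, whereas we produce it from independent samples of unknown marginals.

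Our error criterion is Le Cam's deficiency. Comparison of Gaussian shift experiments by their information matrices is classical \citep{torgersen}, and our lower bound is an application of the local asymptotic minimax theorem. For a fixed finite support, that theory also suggests a sampler, which adds noise to estimated cell counts. Such a sampler needs many observations in every cell. Our main contribution is to attain the bound efficiently with no restriction on the supports. Sample amplification \citep{axelrod} uses the same criterion when the input and output distributions coincide.

Accepting a random subset according to a quadratic balance statistic is the idea of rerandomization \citep{morgan}. Bernoulli factories \citep{nacu,paesleme} give exact simulation from finitely many unknown coins and have been combined with entropy-regularized matching \citep{dughmi}. We know of no earlier determination of the sample cost per output for entropic plans or barycenters.

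\subsection{Organization}
Section~\ref{prelim} fixes notation and the accuracy criterion. Section~\ref{gts} presents GTS for a general selection problem, and Section~\ref{when} gives general upper and lower bounds on the error. Section~\ref{ot} treats two marginals and Section~\ref{bc} treats barycenters. Section~\ref{dis} discusses limitations. All proofs are in the appendices.

\section{Preliminaries and Notation}\label{prelim}
\subsection{Two-Marginal Entropic OT}
Let $\mu$ and $\nu$ be probability measures on standard Borel spaces. Let $C\ge0$ be a measurable cost with $K=e^{-C/\eta}\in[1/\kappa,1]$. The entropic plan $\pi$ minimizes $\int C\,d\pi+\eta\KL(\pi\,|\,\mu\otimes\nu)$ over couplings. It is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form
\[
p(x,y)=K(x,y)e^{f(x)+g(y)}
\]
with bounded $f,g$. This density lies in $[\kappa^{-2},\kappa^2]$; see \ref{app:pot}.

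Write $L^2_0$ for the centered square-integrable functions. Let $T:L_0^2(\nu)\to L_0^2(\mu)$ have kernel $p-1$, and let $\rho=\rho_1\ge\rho_2\ge\cdots$ be its singular values. Thus $\rho$ is the largest correlation between a function of $X$ and a function of $Y$ when $(X,Y)\sim\pi$. Subtracting $\kappa^{-2}$ from $p$ shows that $\rho\le1-\kappa^{-2}$. We set
\[
M=\begin{pmatrix}I&T\\T^*&I\end{pmatrix}.
\]

\subsection{Accuracy Convention}
A \emph{sampler} receives independent samples of the marginals and can evaluate the cost. Its \emph{error} is the total variation distance between the unconditional law of its entire output and the target law. Time is counted in real arithmetic operations, elementary function and cost evaluations, and random draws.

All sample sizes are proportional to an integer $k$. The proportionality constants, $\kappa$, and the number and weights of the barycenter inputs are fixed \emph{parameters}. The spaces, costs and measures form the \emph{instance}. In upper bounds the instance may change with $k$, so every $\OO(\cdot)$ and $o(\cdot)$ is uniform over instances. The letter $c$ denotes a positive constant independent of $k$ and of the instance.

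A sampler could have the answer for one instance built in, so lower bounds are local. The \emph{local error} of a sequence of samplers at an instance is
\[
\lim_{R\to\infty}\ \liminf_{k\to\infty}\ \sup\ \text{error},
\]
where the supremum replaces each marginal $\mu$ by any $\mu'$ with $|d\mu'/d\mu-1|\le R/\sqrt k$.

\begin{definition}\label{optimal}
A function $e$ of the instance is the \emph{optimal error} if the following hold.
\begin{enumerate}
\item For every $\epsilon>0$ there are an integer $k^*$ and a sampler with expected time polynomial in $k$, both depending only on $\epsilon$ and the parameters, whose error is at most $e+\epsilon$ on every instance for all $k\ge k^*$.
\item Every sequence of samplers, with any running time, has local error at least $e$ at every instance.
\end{enumerate}
\end{definition}

\subsection{Notation and Operator Definitions}
Our operators act between finite direct sums of $L^2_0$ spaces. A \emph{scalar operator} multiplies each summand by an $\OO(1)$ number. A \emph{kernel operator} has an integral kernel that is centered in each variable and bounded by $\OO(1)$; we use one symbol for the operator and its kernel. Its Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$ is $\OO(1)$. A \emph{covariance} is a self-adjoint $\Sigma\succeq cI$ such that $\Sigma-I$ is a kernel operator.

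If $E,E'$ are kernel operators and $\|A\|=\OO(1)$, then $EAE'$ is a kernel operator, by Cauchy--Schwarz. The identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ then shows that the inverse of a covariance is a covariance.

Let $\NN(\Sigma)$ be the law of the centered Gaussian process with covariance $\Sigma$. Put $D_\Sigma=I-\Sigma^{-1}$ and let $d_j$ be its eigenvalues. In the corresponding standard normal coordinates $W_j$, the log-density of $\NN(\Sigma)$ with respect to $\NN(I)$ is
\begin{equation}\label{gauss}
\ell^G_\Sigma=\tfrac12\sum_jd_j(W_j^2-1)+c_\Sigma,\qquad c_\Sigma=\tfrac12\sum_j\big(\ln(1-d_j)+d_j\big)=\OO(1).
\end{equation}

Suppose the spectrum of a self-adjoint operator $\Lambda$ above $1$ consists of finitely many eigenvalues $\theta_1,\dots,\theta_d$, counted with multiplicity. Define
\[
\Err(\Lambda)=\TV\big(N(0,I_d),\,N(0,\diag(\theta_1,\dots,\theta_d))\big).
\]
Thus $\Err(\Lambda)=0$ exactly when $\Lambda\preceq I$.

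\section{The GTS Algorithm}\label{gts}
We first solve a selection problem that contains both applications.

\subsection{A General Selection Problem}
The data $Z=(Z_i)$ are divided into a fixed number of \emph{streams}. Stream $b$ has $N_b=\Theta(k)$ points and a nominal law $\gamma_b$. Let $N(i)$ be the size of the stream containing $i$, and let $\HH=\bigoplus_bL^2_0(\gamma_b)$. Under the \emph{reference law} $\PP$, all points are independent and have their nominal laws. For a covariance $\Sigma$ on $\HH$, set
\[
\ell_\Sigma(Z)=\frac12\sum_{i\ne j}\frac{D_\Sigma(Z_i,Z_j)}{\sqrt{N(i)N(j)}}+c_\Sigma .
\]
This variable has second moment $\OO(1)$ under $\PP$.

\begin{definition}
A probability law $\QQ$ of the data has \emph{type} $\Sigma$ if $d\QQ/d\PP-e^{\ell_\Sigma}\to0$ in $\PP$-probability. Here $d\QQ/d\PP$ is the density of the absolutely continuous part.
\end{definition}

For a kernel operator $E$, let $[E]$ be the matrix with zero diagonal and off-diagonal entries $E(Z_i,Z_j)/\sqrt{N(i)N(j)}$. Extend $[\cdot]$ linearly by sending scalar operators to the corresponding diagonal matrices. A sum $E$ of a scalar and a kernel operator is \emph{estimable} if a matrix $\widehat E$ with $\|\widehat E-[E]\|_F\to0$ in $\PP$-probability can be computed from the data in polynomial time.

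\begin{proposition}\label{closure}
Sums, products and adjoints of estimable operators are estimable. So is the inverse of an estimable covariance. The estimates are obtained by the same operations on matrices.
\end{proposition}

The task is to retain $k_b$ points of stream $b$ so that the retained streams have a prescribed type.

\begin{assumption}\label{assume}
The data have an estimable type $\Sin$, and each $k_b/N_b$ has a limit in $(0,1)$.
\end{assumption}

Let $\alpha$ be the scalar operator with entries $\alpha_b=(k_b+k^{2/3})/N_b$, and put $\Sigma_\alpha=\alpha^{1/2}\Sin\alpha^{1/2}$.

\subsection{Our Algorithm}
Algorithm~\ref{alg} proposes a subset by independent coin flips and accepts it according to a truncated Gaussian density. Uniformly random selection would give the type $\Sigma_\alpha+(I-\alpha)$. The first term is inherited from the data. The second comes from the coins, and the tilt reshapes it.

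\begin{algorithm}[ht]
\caption{GTS}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the streams, sizes $k_b$, estimates $\widehat\Sigma_{\rm in}$ and $\widehat\Sigma'$, and a truncation level $B_k$.
\State $\widehat\Gamma\leftarrow(I-\alpha)^{-1/2}\big(\widehat\Sigma'-\alpha^{1/2}\widehat\Sigma_{\rm in}\alpha^{1/2}\big)(I-\alpha)^{-1/2}$;\quad $\widehat D\leftarrow I-\widehat\Gamma^{-1}$.
\Repeat
\State For each stream $b$ and each $i$ in it, draw $\chi_i\sim{\rm Bernoulli}(\alpha_b)$ independently.
\State $\xi_i\leftarrow(\chi_i-\alpha_b)/\sqrt{\alpha_b(1-\alpha_b)}$.
\State Accept with probability $\min\big\{1,\ B_k^{-1}\exp\big(\frac12\sum_{i\ne j}\widehat D_{ij}\xi_i\xi_j\big)\big\}$.
\Until{a proposal is accepted or $k$ proposals have been made.}
\State \textbf{Output:} the first $k_b$ points with $\chi_i=1$ in each stream $b$.
\Statex If a matrix is singular, nothing is accepted, or too few points are selected, output the first $k_b$ points of each stream.
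\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{general}
Under Assumption~\ref{assume}, let $\Sigma'$ be an estimable covariance with $\Sigma'-\Sigma_\alpha\succeq cI$. There is a sequence $B_k\le\sqrt k$, independent of the instance, for which the output of Algorithm~\ref{alg} has type $\Sigma'$.
\end{theorem}

\section{When GTS Attains the Optimal Error}\label{when}
The desired type $\Sout$ need not dominate $\Sigma_\alpha$. In that case we enlarge it in the finitely many directions where domination fails.

\begin{corollary}\label{upper}
Under Assumption~\ref{assume}, let the target law have an estimable type $\Sout$, and put $\Lambda=\Sout^{-1/2}\Sigma_\alpha\Sout^{-1/2}$. For every $\epsilon>0$, GTS with a suitable $\Sigma'$ has error at most $\Err(\Lambda)+\epsilon+o(1)$.
\end{corollary}

The lower bound needs only the response of linear statistics to a small change in the inputs.

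\begin{assumption}\label{response}
The instance is fixed. The sampler receives $N_a=\Theta(k)$ independent samples of each marginal $\mu_a$, and the target consists of streams of sizes $k_b$. There are a covariance $\Sout$ and a bounded operator $\LL$, which maps bounded functions to bounded functions, with the following properties.
\begin{itemize}
\item The operator $\FF=\LL^*\Sout^{-1}\LL$ is a kernel operator plus a scalar operator with entries below $1$.
\item Let $z=(z_a)$ and $v=(v_b)$ be bounded and centered. Under the target law for the marginals $(1+z_a/\sqrt{N_a})\mu_a$, the statistic $S(v)=\sum_bk_b^{-1/2}\sum_{i\in b}v_b(Z_i)$ converges in law to $N(\langle v,\LL z\rangle,\langle v,\Sout v\rangle)$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{lower}
Under Assumption~\ref{response}, every sequence of samplers has local error at least $\Err(\FF)$.
\end{proposition}

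The operators $\FF$ and $\Sout^{-1/2}\LL\LL^*\Sout^{-1/2}$ have the same nonzero eigenvalues. The two bounds therefore agree whenever the data can be arranged so that $\Sigma_\alpha$ approaches $\LL\LL^*$. The next two sections do this.

\section{Two-Marginal Entropic OT Specialization}\label{ot}
Fix $\beta_1,\beta_2>1$. The sampler receives $\lfloor\beta_1k\rfloor$ samples of $\mu$ and $\lfloor\beta_2k\rfloor$ samples of $\nu$. The target is $\pi^{\otimes k}$.

Given two lists of $k$ points, \emph{Gibbs matching} draws a permutation $\varsigma$ with probability proportional to $\prod_iK(x_i,y_{\varsigma(i)})$ and returns the pairs $(x_i,y_{\varsigma(i)})$. It does not involve the marginals. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme \citep{jsv}. Drawing $\varsigma$ one entry at a time therefore implements this step in polynomial time with error at most $1/k$.

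\begin{proposition}\label{ot:type}
Draw $k$ independent pairs from $\pi$ and shuffle the second coordinates uniformly. The two resulting streams have type $M$, and Gibbs matching maps their law to $\pi^{\otimes k}$. Moreover, $T$ is estimable from any two streams with nominal laws $\mu$ and $\nu$.
\end{proposition}

Our sampler estimates $T$ by the empirical entropic plan, runs GTS with $\Sin=I$ and $\Sout=M$, and applies Gibbs matching.

\begin{theorem}\label{ot:main}
Let $\LL=\diag(\beta_1^{-1/2},\beta_2^{-1/2})$. The optimal error for producing $k$ independent samples of the entropic plan is $\Err(\LL M^{-1}\LL)$.
\end{theorem}

\begin{corollary}\label{ot:cor}
The optimal error is zero if and only if
\[
(1-1/\beta_1)(1-1/\beta_2)\ge\rho^2 .
\]
If $\beta_1=\beta_2=\beta$, this condition is $\beta\ge1/(1-\rho)$, and the optimal error equals
\[
\TV\Big(\bigotimes_{j}N(0,1),\ \bigotimes_{j}N\Big(0,\frac1{\beta(1-\rho_j)}\Big)\Big),
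\]
where $j$ ranges over the indices with $\beta(1-\rho_j)<1$. The largest value of $1/(1-\rho)$ over all instances is $(\kappa+1)/2$.
\end{corollary}

\begin{remark}
Total variation cannot increase under further processing. When the optimal error is zero, any estimator, test or training procedure designed for $k$ independent pairs can be run on the output. For large $k$, its failure probability changes by at most $\epsilon$, and no new analysis of the procedure is needed.
\end{remark}

\section{The Entropic Wasserstein Barycenter}\label{bc}
\subsection{Barycenter formulation}
Let $\mu_1,\dots,\mu_m$ be the inputs, with $m\ge2$, weights $w_a>0$ summing to one, and kernels $K_a=e^{-C_a/\eta}\in[1/\kappa,1]$. Let $\lambda$ be a reference probability measure on the barycenter space, from which the sampler may draw freely. The entropic barycenter $\nu$ and the plans $\pi_a$ solve
\begin{equation}\label{bc:primal}
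\min_{\nu,\{\pi_a\}}\ \sum_{a=1}^mw_a\Big(\int C_a\,d\pi_a+\eta\KL(\pi_a\,|\,\mu_a\otimes\lambda)\Big)
\quad\text{s.t. $\pi_a$ couples $\mu_a$ and $\nu$.}
\end{equation}
For finite supports and uniform $\lambda$, this is the problem of \citet{xie} up to an additive constant.

Fix rates $t_0\ge0$ and $0\le t_a<\beta_a$ for $1\le a\le m$. The sampler receives $N_a=\lfloor\beta_ak\rfloor$ samples of $\mu_a$. The target consists of $k_a=\lfloor t_ak\rfloor$ pairs from each $\pi_a$ and $k_0=\lfloor t_0k\rfloor$ further points from $\nu$, all independent.

\subsection{Semi-dual structure}
We measure potentials in units of $\eta$. For bounded $g=(g_a)$ in $H=\{g:\sum_aw_ag_a=0\}$, define
\[
f_a(x)=-\ln\int K_a(x,y)e^{g_a(y)}\lambda(dy),\qquad
\psi_a(y)=\ln\int K_a(x,y)e^{f_a(x)}\mu_a(dx),
\]
and $\bar\psi=\sum_aw_a\psi_a$. The semi-dual is $\Phi(g)=-\sum_aw_a(\int f_a\,d\mu_a+\int g_a\,d\lambda)$. At its minimizer,
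\begin{equation}\label{bc:fixed}
g_a=\bar\psi-\psi_a,\qquad d\nu=e^{\bar\psi}d\lambda,\qquad
p_a:=\frac{d\pi_a}{d(\mu_a\otimes\nu)}=K_ae^{f_a-\psi_a}.
\end{equation}
These relations are known for finite supports and for continuous costs \citep{benamou,gamage}. \ref{app:pot} verifies them in our setting.

Each $\pi_a$ is the entropic plan between $\mu_a$ and $\nu$. Let $T_a$ and $M_a$ be its operators, and set
\[
R_a=T_a^*T_a,\qquad G_a=(I-R_a)^{-1},\qquad G=\sum_aw_aG_a,\qquad J_a=w_aG^{-1}G_aT_a^* .
\]
Then $G_a$ and $G$ are covariances and $J_a$ is a kernel operator. The normalized curvature of the semi-dual at its optimum is
\[
\sigma=\inf_{h}\frac{\nabla^2\Phi(g)[h,h]}{\sum_aw_a\Var_\nu(h_a)}
=\inf_{h}\frac{\sum_aw_a\langle h_a,(I-R_a)h_a\rangle}{\sum_aw_a\|h_a\|^2}.
\]
The infimum is over nonzero $h\in L^2_0(\nu)^m$ with $\sum_aw_ah_a=0$, and $\sigma=1$ if there is none.

The next proposition identifies $J_a$ as the derivative of the barycenter with respect to $\mu_a$.

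\begin{proposition}\label{bc:linear}
Let $\nu'$ be the barycenter of arbitrary inputs $\mu_a'$. Put
\[
\zeta_a(y)=\int T_a(x,y)\mu_a'(dx),\qquad R_a'(y,y')=\int T_a(x,y)T_a(x,y')\mu_a'(dx).
\]
If $\|\zeta_a\|_{L^4(\nu)}\le\delta$ and $\|R_a'-R_a\|_{\rm HS}\le\delta$ for all $a$, then
\[
\Big\|\frac{d\nu'}{d\nu}-1-G^{-1}\sum_aw_aG_a\zeta_a\Big\|_{L^2(\nu)}=\OO(\delta^2).
\]
\end{proposition}

\subsection{GTS-BC and sample cost}
No samples of $\nu$ are given, so GTS-BC creates approximate ones. Their error is not negligible and is correlated with the inputs. The selection step corrects for both effects.
\begin{enumerate}
\item Solve \eqref{bc:primal} for the empirical inputs $\widehat\mu_a$, with $\lambda$ replaced by the empirical measure of $k^2$ draws. From the resulting $\widehat f_a$, define $\widehat\psi_a(y)=\ln\int K_a(x,y)e^{\widehat f_a(x)}\widehat\mu_a(dx)$ for every $y$.
\item By rejection from $\lambda$, draw $m+1$ \emph{pool streams}, numbered $0,\dots,m$, from $\widehat\nu\propto\exp(\sum_aw_a\widehat\psi_a)\lambda$. Each has $N_0=\lfloor\beta_0k\rfloor$ points and nominal law $\nu$. Here $\beta_0$ is a large constant.
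\item Run GTS to retain $k_0$ points of pool $0$, and $k_a$ points of both input $a$ and pool $a$. Use $\Sout=I\oplus M_1\oplus\dots\oplus M_m$.
\item For each $a\ge1$, apply Gibbs matching to the retained points of input $a$ and pool $a$.
\end{enumerate}

\begin{proposition}\label{bc:pool}
Let $V$ have the block $\sqrt{N_0/N_a}\,J_a$ from input $a$ to each pool. The inputs and pools together have the estimable type
\[
\Sin=\begin{pmatrix}I&V^*\\V&I+VV^*\end{pmatrix}.
\]
\end{proposition}

For $z\in\bigoplus_aL^2_0(\mu_a)$, put $s_a=z_a/\sqrt{\beta_a}$ and $r=\sum_aJ_as_a$. Define the self-adjoint operator $\FF$ by
\begin{equation}\label{bc:F}
\langle z,\FF z\rangle=t_0\|r\|^2+\sum_{a=1}^mt_a\Big(\|s_a\|^2+\big\langle r-T_a^*s_a,\ G_a(r-T_a^*s_a)\big\rangle\Big).
\end{equation}

\begin{theorem}[Optimality of GTS-BC]\label{bc:main}
The optimal error for the barycenter sampling problem is $\Err(\FF)$. In particular, it is zero if and only if $\FF\preceq I$.
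\end{theorem}

The method of \citet{xie} samples the inputs in proportion to their weights. For that allocation the criterion simplifies.

\begin{corollary}\label{bc:cor}
Let $\beta_a=\beta w_a$, so that about $\beta k$ input samples are available in total.
\begin{enumerate}
\item For $k$ pairs from the optimal plans, with $t_a=w_a$, $t_0=0$ and $\beta>1$, the optimal error is zero if and only if $\beta\ge1/\sigma$. The largest value of $1/\sigma$ over all instances is $(\kappa+1)^2/(4\kappa)$.
\item For $k$ points from the barycenter, with $t_0=1$ and $t_a=0$, the optimal error is zero if and only if $\beta\ge\|G^{-1}(\sum_aw_aG_aR_aG_a)G^{-1}\|$.
\end{enumerate}
\end{corollary}

For identical inputs and costs, the second threshold is $\|R_1\|<1$, so the sampler can return more points than it receives. Table~\ref{tab} collects the thresholds.

\begin{table}[ht]\centering
\caption{Input samples per output for vanishing total variation error. The last three rows are both sufficient and necessary.}\label{tab}
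{\small\begin{tabular}{lll}
\hline
Target & Method & Samples per output\\\hline
Two-marginal plan & bound from density estimation & tends to infinity\\
Two-marginal plan & GTS & $1/(1-\rho)$ from each marginal\\
Barycenter plans & GTS-BC & $1/\sigma$ in total\\
Barycenter & GTS-BC & $\|G^{-1}(\sum_aw_aG_aR_aG_a)G^{-1}\|$ in total\\\hline
\end{tabular}}
\end{table}

\section{Discussion}\label{dis}
Curvature of the entropic dual usually enters an analysis as a sufficient condition. Our results show that it is also the exact rate at which samples of the marginals can be exchanged for samples of the solution. A method with sample access cannot avoid it if the output must have the right law. Only the curvature at the optimum matters for the rate, so well-conditioned instances do not pay the worst-case factor $e^{\|C\|_\infty/\eta}$ per output. This does not exclude curvature-free bounds for weaker criteria, such as the feasibility of the iterates of \citet{xie}.

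The results are asymptotic. The threshold $k^*$ and the sequence $B_k$ come from compactness arguments. They are independent of the instance, but we give no explicit dependence on $\kappa$, $m$ or $\epsilon$, and we make no claim of practical speed. Natural next steps are a quantitative version, an extension to unbounded costs, and the regime in which $m$ grows with $k$.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proofs for the General Results}
\subsection{Main Auxiliary Estimate}
Expectations are under the reference law unless stated otherwise. Put $e_B(x)=\min\{e^x,B\}$. We write $x\approx0$ if $\lim_{B\to\infty}\limsup_{k\to\infty}|x|=0$, uniformly over instances. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The following lemma is proved in \ref{app:aux}.

\begin{lemma}\label{aux}
Let $\Sigma$ and $\Sigma'$ be covariances.
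\begin{enumerate}
\item[(a)] A law $\QQ$ has type $\Sigma$ if and only if $\|\QQ-e_B(\ell_\Sigma)\PP\|_1\approx0$. Hence an $o(1)$ change in total variation preserves the type, and events of $\PP$-probability $o(1)$ have $\QQ$-probability $o(1)$.
\item[(b)] Laws of types $\Sigma$ and $\Sigma'$ are at distance $\TV(\NN(\Sigma),\NN(\Sigma'))+o(1)$.
\item[(c)] Obtain $Z'$ by applying a measurable map to each point, with one map per stream. Identify the space $\HH'$ of the new streams with a subspace of $\HH$, and let $\Sigma^\circ$ be the compression of $\Sigma$ to $\HH'$. Then
\[
\E\big|\E[e_B(\ell_\Sigma)\mid Z']-e_B(\ell_{\Sigma^\circ})\big|\approx0 .
\]
Consequently, if $Z$ has type $\Sigma$, then $Z'$ has type $\Sigma^\circ$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition~\ref{closure}}
\begin{proof}
All matrices $[E]$ have operator norm $\OO(1)$. For kernel operators $E,E'$ and $i\ne j$,
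\[
\sqrt{N(i)N(j)}\,([E][E'])_{ij}=\sum_{l\ne i,j}\frac{E(Z_i,Z_l)E'(Z_l,Z_j)}{N(l)}.
\]
Given $Z_i,Z_j$, the terms are independent, so the sum has mean squared distance $\OO(1/k)$ from $(EE')(Z_i,Z_j)$. The diagonal entries of $[E][E']$ are $\OO(1/k)$. Hence $\E\|[E][E']-[EE']\|_F^2=\OO(1/k)$. Multiplication by scalar operators commutes with $[\cdot]$ exactly. This proves the claim for products; sums and adjoints are immediate.

For an estimable covariance it follows that $\|\widehat\Sigma[\Sigma^{-1}]-I\|_F=o_\PP(1)$. Thus $\widehat\Sigma$ is invertible with probability tending to one, and $\|\widehat\Sigma^{-1}-[\Sigma^{-1}]\|_F=o_\PP(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{general}}
\begin{proof}
\emph{Step 1. The tilt.}
The operator $\Gamma=(I-\alpha)^{-1/2}(\Sigma'-\Sigma_\alpha)(I-\alpha)^{-1/2}$ is a covariance. By Proposition~\ref{closure}, $\|\widehat D-[D_\Gamma]\|_F=o_\PP(1)$.

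Enlarge each point to $(Z_i,\chi_i)$, with independent coins under the reference law. The enlarged space is the orthogonal sum $\HH\oplus\xi\HH\oplus\HH_\xi$, where $\HH_\xi$ contains the multiples of $\xi$ in each stream. Write
\[
\ell=\ell_{I\oplus\Gamma\oplus I}=\tfrac12\sum_{i\ne j}[D_\Gamma]_{ij}\xi_i\xi_j+c_\Gamma,\qquad
\widehat\ell=\tfrac12\sum_{i\ne j}\widehat D_{ij}\xi_i\xi_j+c_\Gamma .
\]
Then $\E[(\widehat\ell-\ell)^2\mid Z]\le\|\widehat D-[D_\Gamma]\|_F^2$, so $\widehat\ell-\ell=o_\PP(1)$.

\emph{Step 2. The normalizing constant.}
At truncation level $B$, the acceptance probability is proportional to $A_B=\min\{e^{\widehat\ell},Be^{c_\Gamma}\}$. Since $c_\Gamma=\OO(1)$, this lies between $e_{cB}(\widehat\ell)$ and $e_{B/c}(\widehat\ell)$. For fixed $B$ we may replace $\widehat\ell$ by $\ell$ in these two bounds at an $L^1$ cost of $o(1)$.

Apply Lemma~\ref{aux}(c) to the map that forgets the coin. The compressed covariance is $I$, so $\E|\E[A_B\mid Z]-1|\approx0$. A diagonal argument gives $B_k\to\infty$ with $B_k\le\sqrt k$ and $\E[A_{B_k}\mid Z]\to1$ in probability, uniformly over instances.

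\emph{Step 3. The accepted proposal.}
Outside an event of probability $o(1)$, the conditional acceptance probability given $Z$ is at least $c/\sqrt k$. By Lemma~\ref{aux}(a), this also holds under the law $\QQ$ of the data. Removing the limit of $k$ proposals therefore changes the output law by $o(1)$. The data and the accepted coins then have density
\[
\frac{d\QQ}{d\PP}\cdot\frac{A_{B_k}}{\E[A_{B_k}\mid Z]}=e^{\ell_{\Sin}+\ell}+o_\PP(1).
\]
Hence they have type $\Sin\oplus\Gamma\oplus I$.

\emph{Step 4. Discarding points.}
Map $(z,\chi)$ to $z$ if $\chi=1$ and to a blank symbol otherwise. The centered functions of the image are spanned by $\HH_\xi$ and the range of the isometry
\[
u\longmapsto\alpha^{-1/2}\chi u=\alpha^{1/2}u+(I-\alpha)^{1/2}\xi u,\qquad u\in\HH .
\]
The compression of $\Sin\oplus\Gamma\oplus I$ is the identity on $\HH_\xi$. On the range of the isometry it is $\Sigma_\alpha+(I-\alpha)^{1/2}\Gamma(I-\alpha)^{1/2}=\Sigma'$. By Lemma~\ref{aux}(a) and (c), the law of the image is at distance $\approx0$ from the measure with density
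\[
e_B\Big(\frac12\sum_{i\ne j}\frac{\chi_i\chi_jD_{\Sigma'}(Z_i,Z_j)}{\sqrt{\alpha_iN(i)\,\alpha_jN(j)}}+c_{\Sigma'}\Big),
\]
where $\alpha_i$ is the entry for the stream of $i$.

With probability $1-o(1)$, each stream $b$ has between $k_b$ and $k_b+2k^{2/3}$ selected points. Condition on such coins. Deleting the surplus points and replacing $\alpha_bN_b$ by $k_b$ changes the sum by $o(1)$ in $L^2$, because terms for different unordered pairs are orthogonal. The density thus becomes $e_B(\ell_{\Sigma'})$, evaluated on the output alone. Under the reference law the output points are independent with their nominal laws. Lemma~\ref{aux}(a) completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{upper}}
\begin{proof}
The spectrum of $\Lambda$ lies in a fixed interval $[0,L]$. Put $\omega(x)=\prod_b(x-\alpha_b)$. The $\alpha_b$ have limits below $1$, so $(x-1)_+/\omega(x)^2$, taken to be zero for $x\le1$, converges uniformly on $[0,L]$ to a continuous function. Given $\delta>0$, choose a fixed polynomial $q$ such that, for large $k$,
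\[
\delta\le q(x)-(x-1)_+/\omega(x)^2\le2\delta\qquad\text{on }[0,L].
\]
Let $\varphi=1+\omega^2q$. Then $\varphi(\alpha_b)=1$ and
\begin{equation}\label{poly}
\delta\omega(x)^2\le\varphi(x)-\max\{1,x\}\le2\delta\omega(x)^2 .
\end{equation}
In particular $\varphi(x)-x\ge c$ on $[0,L]$, where $c$ depends on $\delta$. Define
\[
\Sigma'=\Sout^{1/2}\varphi(\Lambda)\Sout^{1/2}=\varphi(\Sigma_\alpha\Sout^{-1})\,\Sout .
\]
The first expression gives $\Sigma'-\Sigma_\alpha\succeq cI$. The second shows that $\Sigma'$ is estimable with scalar part $\varphi(\alpha)=I$. By Theorem~\ref{general} and Lemma~\ref{aux}(b), the error is $\TV(\NN(\varphi(\Lambda)),\NN(I))+o(1)$.

We have $\|\Lambda-\alpha\|_{\rm HS}=\OO(1)$ and $\omega(\alpha)=0$. Hence $\|\omega(\Lambda)\|_{\rm HS}=\OO(1)$, independently of $\delta$, and $\Lambda$ has an orthonormal eigenbasis. Now use
\begin{equation}\label{onedim}
\TV(N(0,x),N(0,y))\le|x-y|\qquad(x,y\ge1)
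\end{equation}
in each coordinate of that basis. By \eqref{poly}, replacing $\varphi$ by $\max\{1,x\}$ changes the distance by at most $2\delta\|\omega(\Lambda)\|_{\rm HS}^2$. After this replacement the distance is $\Err(\Lambda)$.
\end{proof}

We also record a continuity property.

\begin{lemma}\label{cont}
Let $\Lambda_0$ be self-adjoint with $\|\Lambda_0-\alpha_0\|_{\rm HS}\le L$, where $\alpha_0\preceq(1-2\gamma)I$ and $\gamma>0$. If $\Lambda$ is self-adjoint and $\|\Lambda-\Lambda_0\|\le\gamma$, then $|\Err(\Lambda)-\Err(\Lambda_0)|\le(L/\gamma)^2\|\Lambda-\Lambda_0\|$.
\end{lemma}
\begin{proof}
A unit eigenvector $v$ of $\Lambda_0$ with eigenvalue above $1-\gamma$ has $\|(\Lambda_0-\alpha_0)v\|\ge\gamma$. There are thus at most $(L/\gamma)^2$ such eigenvalues. By the min-max principle, no other eigenvalue can rise above $1$, and each of these moves by at most $\|\Lambda-\Lambda_0\|$. Apply \eqref{onedim}.
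\end{proof}

\subsection{Proof of Proposition~\ref{lower}}
\begin{proof}
Let $z^1,\dots,z^d$ be orthonormal eigenvectors for the eigenvalues $\theta_j>1$ of $\FF$; we may assume $d\ge1$. If $\alpha_0$ is the scalar part of $\FF$, then $z^j=(\theta_j-\alpha_0)^{-1}(\FF-\alpha_0)z^j$ is bounded. For $\tau\in\mathbb R^d$, take the marginals $(1+\sum_j\tau_jz_a^j/\sqrt{N_a})\mu_a$. By Taylor expansion and the central limit theorem, the log-likelihood ratio of the inputs against $\tau=0$ is $\tau^\top\Delta_k-|\tau|^2/2+o_\PP(1)$, with $\Delta_k\Rightarrow N(0,I_d)$.

For such experiments, the local asymptotic minimax theorem \citep[Theorem~3.11.5]{vdvw} states the following. For every sequence of randomized estimators $\widehat\tau$ and every closed symmetric convex set $A$,
\begin{equation}\label{lam}
\sup_{\Theta\ \rm finite}\ \liminf_{k\to\infty}\ \max_{\tau\in\Theta}\ \Pr\nolimits_\tau(\widehat\tau-\tau\notin A)\ \ge\ N(0,I_d)(A^c).
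\end{equation}

Put $v^j=\theta_j^{-1}\Sout^{-1}\LL z^j$ and $\widehat\tau_j=S(v^j)$. Then $\langle v^i,\LL z^j\rangle=\mathbf 1_{i=j}$ and $\langle v^i,\Sout v^j\rangle=\mathbf 1_{i=j}/\theta_j$. Under the target law, Assumption~\ref{response} and the Cram\'er--Wold device give $\widehat\tau-\tau\Rightarrow N(0,\diag(1/\theta_j))$. When computed from the sampler's output, $\widehat\tau$ is a randomized estimator and obeys \eqref{lam}.

Let $A$ be the set on which the density of $N(0,\diag(1/\theta_j))$ is at least that of $N(0,I_d)$. It is a centered ellipsoid because every $\theta_j>1$. Comparing the two probabilities of $\{\widehat\tau-\tau\in A\}$ bounds the local error below by
\[
N(0,\diag(1/\theta_j))(A)-N(0,I_d)(A)=\Err(\FF).\qedhere
\]
\end{proof}

\section{Proof of the Main Auxiliary Estimate}\label{app:aux}
\subsection{Comparison with the Gaussian Model}
Let $h$ be a function of a fixed number $d\ge0$ of points, bounded by $\OO(1)$ and centered in each argument on each stream. Put
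\[
U(h)=\sum_{i_1,\dots,i_d\ \rm distinct}\frac{h(Z_{i_1},\dots,Z_{i_d})}{\sqrt{N(i_1)\cdots N(i_d)}},
\]
and let $U^G(h)$ be the multiple Wiener--It\^o integral of $h$ under $\NN(I)$. Thus $\ell_\Sigma=U(D_\Sigma)/2+c_\Sigma$ and $\ell^G_\Sigma=U^G(D_\Sigma)/2+c_\Sigma$. The next lemma is a uniform form of the limit theorem of \citet{rubin} and \citet{dynkin}.

\begin{lemma}\label{invariance}
Every fixed mixed moment of such statistics differs from its Gaussian counterpart by $o(1)$. For covariances $\Sigma_1,\dots,\Sigma_r$ and a fixed bounded continuous function $F$,
\[
\E\big[U(h)F(\ell_{\Sigma_1},\dots,\ell_{\Sigma_r})\big]=\E\big[U^G(h)F(\ell^G_{\Sigma_1},\dots,\ell^G_{\Sigma_r})\big]+o(1).
\]
\end{lemma}
\begin{proof}
Expand a product of statistics whose orders sum to $n$. Each term is $\OO(k^{-n/2})$, and it has mean zero if some index occurs only once. If all indices occur at least twice and one occurs more often, there are at most $(n-1)/2$ distinct indices. Such terms contribute $\OO(k^{-1/2})$ in total. In the remaining terms the arguments are paired, with no pair inside a single factor. Each pairing contributes the corresponding integral, up to $\OO(1/k)$. The sum of these integrals is the Gaussian moment, by the diagram formula \citep{janson}.

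For the second claim, it suffices to consider subsequences along which both random vectors converge in law. All moments are bounded, so the two limits have the same mixed moments. By \eqref{gauss}, the variables $\ell^G_{\Sigma_j}$ have uniformly exponential tails. The $\ell$-coordinates therefore have exponential tails in both limits. By Cauchy--Schwarz, so do the two limiting signed measures $\E[U;\ell\in\cdot\,]$. These measures have equal moments, so they coincide. Uniform integrability of $U$ and $U^G$ gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{aux}}
\begin{proof}
By \eqref{gauss}, $\E e^{q\ell^G_\Sigma}=\OO(1)$ for fixed $q>0$ whenever $qD_\Sigma\preceq(1-c)I$. Since $\|\Sigma\|=\OO(1)$, some fixed $q>1$ qualifies. Hence
\begin{equation}\label{ui}
\E\big|e^{\ell^G_\Sigma}-e_B(\ell^G_\Sigma)\big|\approx0,\qquad 1-\E e_B(\ell_\Sigma)\approx0,
\end{equation}
where the second statement uses Lemma~\ref{invariance}.

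\emph{Part (a).} We have
\[
\|\QQ-e_B(\ell_\Sigma)\PP\|_1=1-\E e_B(\ell_\Sigma)+2\,\E\big(e_B(\ell_\Sigma)-d\QQ/d\PP\big)_+ .
\]
If $\QQ$ has type $\Sigma$, the last term tends to zero by bounded convergence, and \eqref{ui} applies. The converse follows from Markov's inequality and tightness of $\ell_\Sigma$.

\emph{Part (b).} Combine (a) and \eqref{ui} with Lemma~\ref{invariance} for $F(x,y)=|e_B(x)-e_B(y)|$.

\emph{Part (c).} The kernel of $\Sigma^\circ-I$ is a conditional expectation of the kernel of $\Sigma-I$, so $\Sigma^\circ$ is a covariance. Put $A=\E[e_B(\ell_\Sigma)\mid Z']$ and $A'=e_B(\ell_{\Sigma^\circ})$. Define $A^G$ and $A'^G$ in the same way in the Gaussian model, conditioning on the restriction of the process to $\HH'$.

Fix integers $r\ge1$ and $r'\ge0$. Replace each point by $r$ copies that are conditionally independent given its image. These tuples form new streams, and
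\[
\E[A^rA'^{r'}]=\E\Big[A'^{r'}\prod_{j=1}^re_B\big(\ell_\Sigma(Z^{(j)})\big)\Big].
\]
The centered functions of the $j$th copy form a space $\HH'\oplus\HH_j$. The spaces $\HH_j$ are mutually orthogonal by conditional independence. In the Gaussian model of the new streams, the $r$ copies are therefore conditionally independent given the process on $\HH'$. Lemma~\ref{invariance} now gives $\E[A^rA'^{r'}]=\E[(A^G)^r(A'^G)^{r'}]+o(1)$, and it gives the case $r=0$ directly.

All four variables lie in $[0,B]$. Approximating $|x-y|$ by polynomials yields $\E|A-A'|=\E|A^G-A'^G|+o(1)$. The restriction of $\NN(\Sigma)$ to $\HH'$ is $\NN(\Sigma^\circ)$, so the conditional expectation of $e^{\ell^G_\Sigma}$ is exactly $e^{\ell^G_{\Sigma^\circ}}$. Thus $\E|A^G-A'^G|\approx0$ by \eqref{ui}. The final assertion follows from (a).
\end{proof}

\section{Proofs for the Transport and Barycenter Results}
\subsection{Potentials and Their Stability}\label{app:pot}
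We treat both problems together. The two-marginal problem is the case $m=1$ and $\lambda=\nu$, with no constraint on $g$ and with $\bar\psi$ replaced by $0$.

The gradient of $\Phi$ in $L^2(w\otimes\lambda)$ is $(e^{g_a+\psi_a}-1)_a$. The functions $f_a$ and $\psi_a$ always have oscillation at most $\ln\kappa$. On the convex set $H_\kappa=\{g\in H:\osc g_a\le2\ln\kappa\text{ for all }a\}$, the conditional densities $K_ae^{f_a+g_a}$ lie in $[\kappa^{-3},\kappa^3]$. The Hessian is an average of the corresponding conditional variances, so
\begin{equation}\label{sc}
\nabla^2\Phi(g)[h,h]\ge\kappa^{-3}\sum_aw_a\Var_\lambda(h_a)\qquad(g\in H_\kappa).
\end{equation}

Adding constants to $g$ within $H$ does not change $\Phi$. The centered part of $H_\kappa$ is closed, bounded and convex in $L^2$, so $\Phi$ has a minimizer $g$ on $H_\kappa$. The inequality $\ln x\le x-1$ gives
\[
\Phi(\widetilde g)-\Phi(g)\le\sum_aw_a\int\big(e^{\widetilde g_a+\psi_a}-1-\widetilde g_a+g_a\big)d\lambda .
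\]
The right side vanishes at $\widetilde g=g$. Its unique minimizer over $H$ is $\widetilde g_a=\bar\psi-\psi_a$, which lies in $H_\kappa$. Thus $g_a=\bar\psi-\psi_a$, and we use this formula to define $g_a$ everywhere.

The plans in \eqref{bc:fixed} are therefore feasible. For other feasible plans $\widetilde\pi_a$, the objective exceeds theirs by $\eta\sum_aw_a\KL(\widetilde\pi_a\,|\,\pi_a)$. This proves optimality and uniqueness. Finally, $p_a=K_ae^{f_a}/\int K_ae^{f_a}d\mu_a$ lies in $[\kappa^{-2},\kappa^2]$, and $\int p_a(x,y)\nu(dy)=1$ for every $x$.

\begin{lemma}\label{stability}
Put $P_a=K_ae^{f_a+g_a}$. For arbitrary probability measures $\mu_a',\lambda'$, let
\[
\delta^2=\sum_a\int\Big(\int P_a\,d\lambda'-1\Big)^2d\mu_a'+\sum_a\int\Big(\int P_a\,d(\mu_a'-\mu_a)\Big)^2d\lambda' .
\]
Normalize the optimal potentials of the new instance by $\int(g_a'-g_a)d\lambda'=0$. Then $g_a'-g_a$ and $f_a'-f_a$ are bounded by $\OO(1)$, and
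\[
\|g_a'-g_a\|_{L^2(\lambda')}+\|f_a'-f_a\|_{L^2(\mu_a')}=\OO(\delta).
\]
If each new measure is either unchanged or an independent empirical measure of at least $N$ points, then $\E\delta^2=\OO(1/N)$.
\end{lemma}
\begin{proof}
Boundedness follows from the oscillation bounds. Let $Q_a(x)=\int P_a(x,y)\lambda'(dy)\ge\kappa^{-3}$. The gradient of the new semi-dual at $g$ is $\int P_a/Q_a\,d\mu_a'-1$. It is within $\OO(\delta)$ in $L^2(\lambda')$ of $e^{\bar\psi}-1$, which is orthogonal to $H$. The gradient at $g'$ is also orthogonal to $H$. Inequality~\eqref{sc} for the new instance gives the bound on $g'-g$.

Next, $e^{f_a-f_a'}=\int P_ae^{g_a'-g_a}d\lambda'=Q_a+\OO(\delta)$, which gives the bound on $f'-f$. The last claim is the variance bound for an average of bounded independent variables.
\end{proof}

The empirical problems in our algorithms are smooth strongly convex programs with polynomially many variables. Potentials in $H_\kappa$ within $1/k$ of the optimum can be found in polynomial time, and this additional error affects none of the estimates below.

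\subsection{Proof of Proposition~\ref{ot:type}}
\begin{proof}
\emph{Step 1. Matching.}
The shuffled sample has density $L_k=\frac1{k!}\sum_\varsigma\prod_ip(x_i,y_{\varsigma(i)})$ with respect to $\mu^{\otimes k}\otimes\nu^{\otimes k}$. Given the two lists, the hidden permutation has probability proportional to $\prod_ip(x_i,y_{\varsigma(i)})$. The potentials contribute the same factor for every $\varsigma$, so this conditional law is Gibbs matching.

\emph{Step 2. Expansion of the density.}
Let $m_j$ be the sum, over partial matchings with $j$ edges, of the product of $T(x_i,y_l)$ over the edges. Expanding $p=1+T$ gives
\[
L_k=\sum_{j=0}^k\frac{(k-j)!}{k!}m_j,\qquad \frac{m_j}{k^j}=\frac{U((M-I)^{\otimes j})}{2^jj!}.
\]
Terms with different vertex sets are orthogonal. Since $\frac{(k-j)!}{k!}\binom kj=\frac1{j!}$, the squared norm of the $j$th summand is
\[
a_j=\E\Big(\frac{\operatorname{perm}(T(x_i,y_l))_{i,l\le j}}{j!}\Big)^2=\sum_{i_1\le\dots\le i_j}\rho_{i_1}^2\cdots\rho_{i_j}^2 .
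\]
The last equality holds because the normalized permanent is the kernel of the $j$th symmetric power of $T$; see also \citet{bai} and \citet{jiao}. Hence $\sum_ja_jx^j=\prod_i(1-x\rho_i^2)^{-1}=\OO(1)$ for a fixed $x>1$. The tails of the expansion decay geometrically, uniformly in $k$.

\emph{Step 3. Comparison.}
In singular coordinates, $\NN(M)$ is a product of bivariate normal laws with correlations $\rho_i$. Mehler's formula gives
\[
e^{\ell^G_M}=\sum_{j\ge0}\frac{U^G((M-I)^{\otimes j})}{2^jj!},
\]
whose terms have the same squared norms $a_j$. Also $D_M\preceq\frac\rho{1+\rho}I\preceq(\frac12-c)I$. Thus $e^{\ell^G_M}$ is bounded in $L^q$ for some fixed $q>2$, and $\|e^{\ell^G_M}-e_B(\ell^G_M)\|_2\approx0$.

Truncate both series at a fixed degree $d$, and use $k^j(k-j)!/k!\to1$. Expand the squared distance of the truncated series from $e_B(\ell_M)$ and apply Lemma~\ref{invariance}. This gives
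\[
\|L_k-e_B(\ell_M)\|_2\le\|e^{\ell^G_M}-e_B(\ell^G_M)\|_2+2\Big(\sum_{j>d}a_j\Big)^{1/2}+o(1).
\]
As $d$ is arbitrary, Lemma~\ref{aux}(a) shows that the type is $M$.

\emph{Step 4. Estimation.}
Let $\widehat p$ be the density of the entropic plan between the empirical measures of the two streams. Use the matrix block with entries $(\widehat p(Z_i,Z_j)-1)/\sqrt{N(i)N(j)}$. Its Frobenius distance from $[T]$ is $\|\widehat p-p\|_{L^2(\widehat\mu\otimes\widehat\nu)}$, which is $\OO_\PP(k^{-1/2})$ by Lemma~\ref{stability}.
\end{proof}

\subsection{Proofs of Theorem~\ref{ot:main} and Corollary~\ref{ot:cor}}
\begin{proof}
The data have type $I$, so $\Sigma_\alpha=\alpha\to\LL\LL^*$. Corollary~\ref{upper} and Lemma~\ref{cont} bring the selected points within $\Err(\LL M^{-1}\LL)+\epsilon+o(1)$ of the shuffled paired sample. Gibbs matching does not increase this distance. This proves the upper bound.

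For the lower bound, perturb the marginals as in Assumption~\ref{response}. The mean of $S(v)$ depends only on the marginals and tends to $\langle v,\LL z\rangle$. By Lemma~\ref{stability}, the perturbed plan tends to $\pi$ in total variation, so the variance tends to $\langle v,Mv\rangle$. The central limit theorem for bounded triangular arrays verifies the assumption, and Proposition~\ref{lower} applies.

For the corollary, $\LL M^{-1}\LL\preceq I$ is equivalent to $\LL^2\preceq M$. A Schur complement turns this into the stated inequality. The eigenvalues of $M$ other than $1$ are $1\pm\rho_j$, which gives the error formula.

The cross ratios of $p$ equal those of $K$ and are at most $\kappa^2$. By the inequality of \citet{hopf}, a Markov kernel with this property contracts oscillations by the factor $(\kappa-1)/(\kappa+1)$. Applying it to $T$ and $T^*$ on the top singular functions gives $\rho\le(\kappa-1)/(\kappa+1)$. Equality holds for uniform marginals on two points, with $K=1$ on the diagonal and $K=1/\kappa$ off it.
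\end{proof}

\subsection{Proof of Proposition~\ref{bc:linear}}
\begin{proof}
\emph{Step 1. Size of the change.}
The density $d\nu/d\lambda$ lies in $[1/\kappa,\kappa]$, and $\int P_a\,d(\mu_a'-\mu_a)=e^{\bar\psi}\zeta_a$. Apply Lemma~\ref{stability} with $\lambda'=\lambda$, and then center $\Delta_a=g_a'-g_a$ under $\nu$. This shift preserves $H$ and \eqref{bc:fixed}. We obtain $\|\Delta_a\|_{L^2(\nu)}=\OO(\delta)$ and $\|\Delta_a\|_\infty=\OO(1)$.

\emph{Step 2. Expansion.}
Uniformly in $x$, we have $T_a\Delta_a(x)=\OO(\delta)$ and
\[
e^{f_a(x)-f_a'(x)}=\int p_a(x,y)e^{\Delta_a(y)}\nu(dy)=1+T_a\Delta_a(x)+\OO(\delta^2).
\]
Hence, uniformly in $y$,
\[
e^{\psi_a'(y)-\psi_a(y)}=\int p_a(x,y)e^{f_a'(x)-f_a(x)}\mu_a'(dx)
=1+\zeta_a(y)-R_a'\Delta_a(y)-\langle\zeta_a,\Delta_a\rangle+\OO(\delta^2).
\]
The left side is bounded above and away from zero, and $R_a'\Delta_a=\OO(\delta)$ uniformly. Thus $\psi_a'-\psi_a=\OO(\delta)$ in $L^4(\nu)$, and
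\[
\psi_a'-\psi_a=\zeta_a-R_a\Delta_a+\OO(\delta^2)\qquad\text{in }L^2(\nu).
\]

\emph{Step 3. The common marginal.}
Let $u=d\nu'/d\nu-1=e^{\bar\psi'-\bar\psi}-1$, which is centered. The $L^4$ bound gives $u=\bar\psi'-\bar\psi+\OO(\delta^2)$ in $L^2(\nu)$. By \eqref{bc:fixed}, $\bar\psi'-\bar\psi=\Delta_a+\psi_a'-\psi_a$ for every $a$. Therefore $u=(I-R_a)\Delta_a+\zeta_a+\OO(\delta^2)$, that is, $\Delta_a=G_a(u-\zeta_a)+\OO(\delta^2)$. Averaging with $\sum_aw_a\Delta_a=0$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{bc:pool}}
\begin{proof}
\emph{Step 1. The reference sample.}
Let $\nu'$ be the barycenter of the empirical inputs with the true $\lambda$. Apply Lemma~\ref{stability} conditionally on the inputs. It gives $\|\widehat f_a-f_a'\|_{L^2(\widehat\mu_a)}=\OO_\PP(1/k)$, and hence $\|d\widehat\nu/d\nu'-1\|_\infty=\OO_\PP(1/k)$. The squared Hellinger distance between $\OO(k)$ draws from these two laws is $\OO_\PP(1/k)$. We may therefore draw the pools from $\nu'$. In the algorithm, each rejection trial succeeds with probability at least $1/\kappa$.

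\emph{Step 2. The log-density.}
Write $X_i$ for the input points and $Y_l$ for the pool points. Their density with respect to $\PP$ is $\prod_l(1+u(Y_l))$, where $u=d\nu'/d\nu-1$ depends only on the inputs. Proposition~\ref{bc:linear} applies with $\delta=\OO_\PP(k^{-1/2})$. Thus $\|u-\bar u\|_2=\OO_\PP(1/k)$, where
\[
\bar u(y)=\sum_a\frac1{N_a}\sum_{i\in a}J_a(y,X_i).
\]
Both $u$ and $\bar u$ are centered and bounded, $1+u\ge\kappa^{-2}$, and $\E\int\bar u^4d\nu=\OO(k^{-2})$. It follows that $\int|u|^3d\nu=\OO_\PP(k^{-3/2})$. Expand the logarithm and apply the Markov and Chebyshev inequalities conditionally on the inputs:
\[
\sum_l\ln(1+u(Y_l))=\sum_l\bar u(Y_l)-\tfrac12(m+1)N_0\|\bar u\|_2^2+o_\PP(1).
\]
Expand $\|\bar u\|_2^2$ as a double sum and apply the law of large numbers to its diagonal. The right side becomes
\[
\tfrac12U(D)-\tfrac12\|V\|_{\rm HS}^2+o_\PP(1),\qquad
D=\begin{pmatrix}-V^*V&V^*\\V&0\end{pmatrix}=I-\Sin^{-1}.
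\]

\emph{Step 3. The constant and estimability.}
In singular coordinates of $V$, the operator $I-D$ has $2\times2$ blocks of determinant one. The traces of the blocks of $D$ sum to $-\|V\|_{\rm HS}^2$. By \eqref{gauss}, $c_{\Sin}=-\frac12\|V\|_{\rm HS}^2$, so the type is $\Sin$.

By Proposition~\ref{ot:type}, $T_a$ is estimable between input $a$ and each pool. Proposition~\ref{closure} then covers $G_a$, $G^{-1}$ and $J_a$ on each pool, and hence $V$ and $\Sin$.
\end{proof}

\subsection{Proof of Theorem~\ref{bc:main}}
\begin{proof}
\emph{Step 1. The response operator.}
With $s_a$ and $r$ as in \eqref{bc:F}, let $\LL z$ have component $\sqrt{t_a}\,s_a$ on input $a$ and component $\sqrt{t_b}\,r$ on pool $b$. A Schur complement gives
\[
\big\langle(s_a,r),M_a^{-1}(s_a,r)\big\rangle=\|s_a\|^2+\langle r-T_a^*s_a,G_a(r-T_a^*s_a)\rangle .
\]
Thus $\FF=\LL^*\Sout^{-1}\LL$. It is a kernel operator plus the scalar operator with entries $t_a/\beta_a<1$.

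\emph{Step 2. Upper bound.}
We may assume that $t_0,\dots,t_m$ are positive. Otherwise we increase the zero rates slightly and discard the extra outputs; by Lemma~\ref{cont}, this changes $\Err(\FF)$ by an arbitrarily small amount, uniformly over instances.

By Proposition~\ref{ot:type} and independence, the shuffled target has type $\Sout$, and $\Sout$ is estimable. Proposition~\ref{bc:pool} verifies Assumption~\ref{assume}. Since $\Sin=\binom IV\binom IV^*+(0\oplus I)$, in operator norm
\[
\Sigma_\alpha=\LL\LL^*+\big(0\oplus\diag(t_b/\beta_0)\big)+o(1).
\]
The operator $\Lambda_0=\Sout^{-1/2}\LL\LL^*\Sout^{-1/2}$ does not depend on $\beta_0$, and $\Err(\Lambda_0)=\Err(\FF)$. It satisfies the hypothesis of Lemma~\ref{cont} with $\alpha_0=\diag(t_a/\beta_a)\oplus0$. Corollary~\ref{upper}, followed by Gibbs matching, gives error at most
\[
\Err(\FF)+\OO(1/\beta_0)+\epsilon+o(1).
\]
Choose $\beta_0$ large and then $k^*$.

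\emph{Step 3. Lower bound.}
Omit any empty output streams. For the inputs $(1+z_a/\sqrt{N_a})\mu_a$, we have $\zeta_a=T_a^*z_a/\sqrt{N_a}$. Proposition~\ref{bc:linear} gives $d\nu'/d\nu=1+r/\sqrt k+\OO(1/k)$ in $L^2(\nu)$. The mean of $S(v)$ therefore tends to $\langle v,\LL z\rangle$. By Lemma~\ref{stability}, the perturbed plans converge in total variation, so the variance tends to $\langle v,\Sout v\rangle$. The central limit theorem verifies Assumption~\ref{response}, and Proposition~\ref{lower} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{bc:cor}}
\begin{proof}
For the first part, use $w$-weighted inner products on tuples, and write $Th=(T_ah_a)_a$ and $Rh=(R_ah_a)_a$. Below, $h$ ranges over centered tuples with $\sum_aw_ah_a=0$.

The tuple $h_a=G_a(T_a^*s_a-r)$ satisfies this constraint by the definition of $r$. It maximizes $2\langle Th,s\rangle-\langle h,(I-R)h\rangle$, because the gradient there equals $2r$ in every block. The maximum is $\langle h,(I-R)h\rangle$, so \eqref{bc:F} gives
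\begin{align*}
\beta\|\FF\|&=1+\sup_{\|s\|=1}\ \sup_h\big\{2\langle Th,s\rangle-\|h\|^2+\|Th\|^2\big\}\\
&=1+\sup_{h\ne0}\frac{\|Th\|^2}{\|h\|^2-\|Th\|^2}=\frac1\sigma .
\end{align*}
The second equality optimizes over $s$ and over the scale of $h$. If all inputs are point masses, then $\sigma=1$ and the claim is immediate.

We also have $\sigma\ge1-\max_a\|T_a\|^2\ge4\kappa/(\kappa+1)^2$. Equality holds when $\lambda$ is uniform and every input is the two-point example from Corollary~\ref{ot:cor}.

For the second part, $\|\FF\|=\|\sum_aJ_aJ_a^*/\beta_a\|=\beta^{-1}\|G^{-1}(\sum_aw_aG_aR_aG_a)G^{-1}\|$.
\end{proof}

\end{document}
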